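# Ordered Hypothesis Testing Under Unknown Gaussian Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ordered testing procedures such as Adaptive SeqStep learn where in a ranked list the signals lie, and their false discovery rate (FDR) guarantees assume independent null p-values. We show that for z-scores this assumption can be dropped at no asymptotic cost. For jointly Gaussian z-scores with unit variances and point nulls, our procedure controls the FDR for every number of hypotheses, every mean vector and every correlation matrix. In the varying coefficient two-groups model, with bounded positive effects and polynomially decaying average absolute correlation, it attains the limiting power of the best threshold curve chosen with knowledge of the model. The main tool is a dimension-free inequality showing that the sample Hermite moments of one Gaussian vector can certify that its null coordinates are nearly uncorrelated on average, whatever the other means are. Convergence is extremely slow, so this is a possibility theorem rather than a practical method. We also show that no such procedure exists under positive regression dependence (PRDS). There we find the exact FDR level needed to adapt to a signal-rich prefix of unknown length followed by possibly conservative nulls.

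## 1 Introduction

The false discovery rate of Benjamini and Hochberg (1995) is the usual error criterion when many hypotheses $H_1,\dots,H_n$ are tested together. Write $\mathcal H_0$ for the set of true nulls, $R$ for the number of rejections and $V$ for the number of rejections in $\mathcal H_0$. Then
$$\mathrm{FDP}=\frac{V}{R\vee1},\qquad \mathrm{FDR}=\mathbb E\,\mathrm{FDP}.$$

When the hypotheses are ranked by prior promise, ordered procedures gain power by learning how far down the list the signals extend (Barber & Candès, 2015; G'Sell et al., 2016; Li & Barber, 2017). Lei and Fithian (2016) proposed one such procedure, Adaptive SeqStep (AS), and computed its limiting power in a varying coefficient two-groups (VCT) model. Their FDR guarantee requires the null p-values to be independent of each other and of the non-nulls. In applications such as gene expression, the statistics are correlated in an unknown way.

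We ask whether that power survives when the guarantee must hold for every correlation matrix. We observe a single vector
$$Z\sim N(\mu,\Sigma),\qquad \Sigma_{ii}=1,\qquad \mathcal H_0=\{i:\mu_i=0\},\tag{1}$$
with $\mu$ and $\Sigma$ unknown and otherwise unrestricted. The p-values are $p_i=\bar\Phi(Z_i)$ or $p_i=2\bar\Phi(|Z_i|)$, where $\bar\Phi$ is the standard normal upper tail.

Earlier work handles dependence in three ways.

1. *Assume that it is weak.* Storey et al. (2004) and Cao et al. (2022) assume that suitable empirical distributions converge. The Gaussian bound of Li and Barber (2019) involves the condition number of $\Sigma$.
2. *Assume that it is known,* as in conditional calibration (Fithian & Lei, 2022).
3. *Guard against all joint laws* (Benjamini & Yekutieli, 2001; Blanchard & Roquain, 2008; Wang & Ramdas, 2022). This costs power. The Benjamini–Yekutieli correction, for example, has limiting power zero in the model of Section 3.

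Some protection is needed. The Benjamini–Hochberg (BH) procedure itself can exceed its level in model (1) (Dobriban, 2026), by a factor that is unbounded as the level shrinks (Lei, 2026). Thresholds of SeqStep type can fail even under PRDS (Zhang, 2026).

We show that in model (1) weak dependence of the nulls can be certified from $Z$ itself, uniformly over $\mu$ and $\Sigma$. This gives a procedure that is valid throughout (1) and has oracle power in weakly correlated VCT models with bounded positive effects. We know of no earlier procedure, valid for all $\Sigma$, that matches even the limiting power of AS in these models.

Section 2 gives the certificate and the procedure, which we call Certified SeqStep (CS). Section 3 derives its asymptotic power. Section 4 determines what can be achieved when PRDS replaces Gaussianity. Section 5 discusses parameters and constants, and Section 6 concludes.

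## 2 Ordered Testing and Certified SeqStep

Let $R(s,k)=\#\{i\le k:p_i\le s\}$ and $A(\lambda,k)=\#\{i\le k:p_i>\lambda\}$. For a level $q\in(0,1)$ and fixed $s\le\lambda<1$, AS rejects $\{i\le k:p_i\le s\}$ for the largest $k$ such that
$$\widehat{\mathrm{FDP}}_{AS}=\frac{s}{1-\lambda}\cdot\frac{1+A(\lambda,k)}{R(s,k)\vee1}\le q.$$
Storey-BH uses the same estimate but fixes $k=n$ and varies $s$. BH uses $ns/(R(s,n)\vee1)$. When there are many rejections, all three estimates are safe as long as
$$\Delta=\frac1n\max_{k\le n}\,\sup_{x\in[0,1]}\Big|\sum_{i\le k,\ i\in\mathcal H_0}\big(I(p_i\le x)-x\big)\Big|$$
is small. In model (1), $\Delta$ is small in probability whenever
$$\rho^2=\frac1{n^2}\sum_{i,j\in\mathcal H_0}\Sigma_{ij}^2$$
is small. So we need a check that is rarely passed unless $\rho$ is small.

It is not obvious that such a check exists, because unknown means can hide correlation. Suppose some signals have means drawn from $N(3,a^2)$ and load on a common factor $Y$ with coefficient $a$. Given $Y$, their z-scores are independent draws from $N(3+aY,1)$, exactly like uncorrelated signals of one common strength. One might fear that correlated signals could also disguise the fluctuations of correlated nulls.

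Let $\mathrm{He}_m$ be the Hermite polynomials, defined by $e^{zx-z^2/2}=\sum_m\mathrm{He}_m(x)z^m/m!$. Define the sample moments and the check
$$h_m=\frac1n\sum_{i=1}^n\mathrm{He}_m(Z_i),\qquad \mathcal C_{K,M}=\big\{|h_m|\le M^m\text{ for }m=1,\dots,K\big\}.$$
Since $\mathbb E h_m=n^{-1}\sum_i\mu_i^m$, the check tends to pass when the noise is weakly dependent and the effects are smaller than $M$. Our main result is a converse that assumes nothing about the effects.

**Theorem 1.** *There is an absolute constant $\kappa$ such that, in model (1), for all $n,\mu,\Sigma$, all integers $K\ge2$ and all $M\ge1$,*
$$\rho^2\;\mathbb P(\mathcal C_{K,M})\le\frac{\kappa M}{\log K}.$$

The proof is in Appendix A. It studies the deconvolved characteristic function $D(\xi)=e^{\xi^2/2}n^{-1}\sum_je^{\mathrm i\xi Z_j}$. Because the nulls share one mean, correlation among them forces $\mathbb E|D(\xi)|^2$ to be exponentially large in $\xi^2$ at some high frequencies. That expectation could be carried by very rare events, which the check would not see. We exclude this by extending the moment bounds from the event $\mathcal C_{K,M}$ to all but an exponentially small part of the sample space.

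Hermite expansions have been used to describe or fit the distortion that correlation causes in a histogram of z-scores (Efron, 2010; Azriel & Schwartzman, 2015; Sun & Stephens, 2018). Jin and Cai (2007) use high frequencies to estimate the null distribution. What Theorem 1 adds is a guarantee that holds for arbitrary means and correlations. It has the following consequence.

**Proposition 1.** *In the setting of Theorem 1, for every integer $L\ge1$,*
$$\mathbb P\big(\mathcal C_{K,M}\cap\{\Delta>3/L\}\big)\le\Big(\frac{\kappa ML^8}{\log K}\Big)^{1/3}.$$

We now define the procedure. Fix an integer $K\ge2$ and put $L=\lfloor(\kappa^{-1}\log K)^{1/12}\rfloor$. A *staircase* $s$ is a partition of $\{1,\dots,n\}$ into any number $J$ of intervals $I_1,\dots,I_J$, together with thresholds $s_1,\dots,s_J\in[0,1]$. It rejects $i\in I_j$ when $p_i\le s_j$. Let $R(s)$ count these rejections, let $A_j(\lambda)=\#\{i\in I_j:p_i>\lambda\}$, and set
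$$\widehat V(s,\lambda)=\frac1{1-\lambda}\Big(\sum_{j=1}^Js_jA_j(\lambda)+\frac{12Jn}{L}\Big).$$
This is the AS estimate on each interval, with a larger offset.

If $L>1/q$ and $\mathcal C_{K,L}$ occurs, *Certified SeqStep* rejects according to a solution of
$$\max_{s,\lambda}\ R(s)-\widehat V(s,\lambda)\qquad\text{s.t.}\quad \widehat V(s,\lambda)\le(q-1/L)\,R(s),\tag{2}$$
where the $s_j$ and $\lambda\in[0,1)$ range over multiples of $1/n$. Otherwise, or if (2) is infeasible, it rejects nothing. Both $R$ and $\widehat V$ are additive over intervals, so dynamic programming solves (2) in polynomial time. Optimizing under a simultaneous bound on $V$ follows Genovese and Wasserman (2004). Meah et al. (2024) give such bounds for ordered testing under independence.

**Theorem 2.** *In model (1), CS satisfies $\mathrm{FDR}\le q$ for all $n$, $K$, $\mu$ and $\Sigma$. When $L>1/q$, it also satisfies $\mathbb P(\mathrm{FDP}>q-1/L)\le1/L$.*

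Appendix B proves Proposition 1 and Theorem 2.

## 3 Asymptotic Power Calculation

### 3.1 Gaussian VCT Model

We use the model of Lei and Fithian (2016), specialized to z-scores and extended to allow weak correlation.

**Definition 1.** A *Gaussian VCT model* consists of

- a piecewise continuous $\pi:[0,1]\to[0,1]$ with $\int\pi>0$;
- a distribution $G$ on $(0,B]$, for some finite $B$;
- correlation matrices $\Sigma_n$ with $n^{-2}\sum_{i,j}|(\Sigma_n)_{ij}|=O(n^{-a})$ for some $a>0$.

The means are independent with $\mu_i\sim(1-\pi(i/n))\delta_0+\pi(i/n)G$. Given $\mu$, we draw $Z\sim N(\mu,\Sigma_n)$ and set $p_i=\bar\Phi(Z_i)$.

Independent noise is the case $\Sigma_n=I$, and $\pi$ need not be monotone. The non-null p-values have distribution function $F_1$ with density
$$f_1(x)=\int\exp\big(u\,\bar\Phi^{-1}(x)-u^2/2\big)\,dG(u),$$
which decreases strictly from $\infty$ to $0$. By power, written $\mathrm{Pow}$, we mean the fraction of non-nulls rejected.

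### 3.2 Asymptotic Power for CS

For a measurable curve $s:[0,1]\to[0,1]$, define the limiting rates of false and true discoveries,
$$\mathrm{FP}(s)=\int_0^1(1-\pi(t))\,s(t)\,dt,\qquad \mathrm{TP}(s)=\int_0^1\pi(t)F_1(s(t))\,dt.$$
An oracle that knows $\pi$ and $G$ obtains
$$\mathrm{Pow}^*=\sup\Big\{\frac{\mathrm{TP}(s)}{\int\pi}\ :\ \mathrm{FP}(s)\le q\big(\mathrm{FP}(s)+\mathrm{TP}(s)\big)\Big\}.$$
This is the usual local-fdr benchmark (Lei & Fithian, 2018; Cao et al., 2022). It concerns rules whose limiting FDP is at most $q$. Rules whose FDP keeps fluctuating can have larger expected power (Nie & Wu, 2023).

**Theorem 3.** *Run CS with $K=2\vee\lfloor\sqrt{\log n}\rfloor$. In every Gaussian VCT model and for every $\epsilon>0$,*
$$\mathbb P\big(\mathrm{Pow}_{CS}\ge\mathrm{Pow}^*-\epsilon\big)\to1.$$

The proof is in Appendix C. The procedure uses no knowledge of $\pi$, $G$, $B$ or $\Sigma_n$.

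The limiting rejection regions of AS, accumulation tests, BH and Storey-BH are rectangles with limiting FDP at most $q$. So in these models CS is asymptotically at least as powerful as each of them, for any fixed tuning.

## 4 Power Comparison with PRDS

Call a possibly randomized procedure *PRDS-valid* if $\mathrm{FDR}\le q$ whenever two conditions hold: the null p-values are uniform, and $\mathbb E[\psi(p)\mid p_i=x]$ is non-decreasing in $x$ for every null $i$ and every bounded, coordinatewise non-decreasing $\psi$. BH is PRDS-valid (Benjamini & Yekutieli, 2001). We show that this requirement is far more costly than validity in (1).

Let $F$ be a distribution on $[0,1]$ with non-increasing density $f$. Let $\mathcal P_k(F)$ be the set of laws with independent p-values such that $p_1,\dots,p_k\sim F$ and the remaining p-values are stochastically no smaller than uniform. The task is to make a number of discoveries proportional to $k$ without knowing $k$.

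By the law of large numbers at index $k$, suitably tuned AS succeeds once $q>f(1)/f(0)$. A suitable accumulation test succeeds once $q>f(1)$. Both rely on independence for validity.

For $\nu\in(0,1)$, let $c(\nu)$ solve $\int_0^1\min\{f,c\}=\nu$, and define
$$\beta(\nu)=\frac{\nu}{c(\nu)},\qquad q^*(F)=\int_0^1\beta(\nu)\,d\nu.$$

**Theorem 4.** *Fix $q,\eta\in(0,1)$.*

*(a) If $k_n\to\infty$ and $k_n/n\to0$, then*
$$\lim_{n\to\infty}\ \sup_{\text{PRDS-valid}}\ \inf_{k_n\le k\le n}\ \inf_{P\in\mathcal P_k(F)}P(R\ge\eta k)=\min\Big\{1,\frac q{q^*(F)}\Big\}.$$
*The limit is attained by procedures that depend on $F$ and control the FDR under arbitrary dependence.*

*(b) Suppose $0<f(1)<1$. Let $P_\tau$ be the member of $\mathcal P_{\lfloor n\tau\rfloor}(F)$ whose remaining p-values are exactly uniform. For every $\epsilon>0$ there is a finite set $\mathcal T\subset(0,1]$ such that, for all large $n$, every PRDS-valid procedure has*
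$$\min_{\tau\in\mathcal T}P_\tau\big(R\ge\eta\lfloor n\tau\rfloor\big)\le\frac q{f(1)}+\epsilon.$$

The proof is in Appendix D. Since $\beta(\nu)=1$ for $\nu\le f(1)$, we always have $q^*(F)\ge f(1)$. Thus the barrier that limits accumulation tests, and that AS overcomes, applies under PRDS to every procedure. For example, if $F(x)=x^a$ with $0<a<1$, then $q^*(F)=a(3-a)/(1+a)$, whereas AS succeeds at every level.

Part (b) shows that Theorem 3 has no PRDS analogue. Take $\Sigma_n=I$ and $\pi(t)=\gamma I(t\le\tau)$ with $0<\gamma<1-q$. The p-values then have law $P_\tau$ with $f(1)=1-\gamma>q$, and $\mathrm{Pow}^*$ is positive and does not depend on $\tau$. Taking $\eta=\gamma\,\mathrm{Pow}^*/2$ shows that no PRDS-valid procedure attains $\mathrm{Pow}^*$ for every $\tau$.

## 5 Selection of Parameters

The order $K$ must grow slowly enough for $h_1,\dots,h_K$ to concentrate. With the choice in Theorem 3, $L$ grows like $(\log\log n)^{1/12}$, and our value of $\kappa$ is large. Consequently CS, as calibrated here, rejects nothing at any realistic $n$.

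If a uniform asymptotic guarantee is enough, $\kappa$ is not needed and the check can be attached to existing procedures.

**Corollary 1.** *Let $K_n\to\infty$ and $1\le M_n=o(\log K_n)$, and fix $\eta>0$ and $\lambda<1$. Run BH, Storey-BH or AS at level $q$. Report the rejections only if $\mathcal C_{K_n,M_n}$ occurs and $R\ge\eta n$. Then in model (1),*
$$\limsup_{n\to\infty}\ \sup_{\mu,\Sigma}\ \mathrm{FDR}\le q.$$

With $K_n$ as in Theorem 3 and $M_n\to\infty$, the check passes with probability tending to one in every Gaussian VCT model (Appendix C).

## 6 Conclusions and Future Directions

For Gaussian z-scores with point nulls, FDR control over all correlation matrices is compatible with oracle asymptotic power in weakly correlated VCT models with bounded positive effects. Under PRDS it is not, and adaptation to an unknown prefix has the exact critical level $q^*(F)$.

Several questions remain. We do not know the correct dependence on $K$ in Theorem 1, and a practical version would need much sharper calibration. The proof uses the common mean of the nulls, so it does not cover composite nulls $\mu_i\le0$. Theorem 3 does not treat vanishing signal fractions or unbounded effects. Finally, CS abstains when the check fails, and recovering power under strong correlation is open.

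## Appendix A: Proof of Theorem 1

Let $W\sim N(0,I_n)$. We use two published inequalities.

- **Carbery and Wright (2001, Theorem 8).** There is an absolute $c_0\ge1$ such that, for every real polynomial $Q$ of degree at most $d$ and every $\alpha>0$,
$$\mathbb E|Q(W)|^{1/d}\cdot\mathbb P(|Q(W)|\le\alpha)\le c_0\,\alpha^{1/d}.$$
- **Gaussian isoperimetry (Borell, 1975).** If $\mathbb P(W\in\mathcal G)\ge1/2$, then $\mathbb P(\mathrm{dist}(W,\mathcal G)>t)\le e^{-t^2/2}$ for $t\ge0$.

We also use the classical identities
$$\mathrm{He}_m(x+y)=\sum_{r=0}^m\binom mr\mathrm{He}_{m-r}(x)\,y^r,\qquad \mathrm{He}_m^2=\sum_{r=0}^m\binom mr^2r!\,\mathrm{He}_{2m-2r}.\tag{3}$$

Write $Z_j=\mu_j+v_j^\top W$, where the $v_j$ are unit vectors with $v_j^\top v_l=\Sigma_{jl}$. Then $h_m$ is a polynomial in $W$ of degree at most $m$, which we extend to $\mathbb C^n$. Put
$$\Lambda(x)=\max_{1\le m\le K}|h_m(x)|^{1/m},\qquad \varepsilon=\mathbb P(\mathcal C_{K,M})=\mathbb P(\Lambda(W)\le M).$$
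We may assume $\varepsilon>0$. Let $C=16c_0M/\varepsilon\ge1$.

**Lemma 1.** *The closed set*
$$\mathcal G=\{x\in\mathbb R^n:\ \Lambda(x+u)\le C\text{ for all }u\in\mathbb C^n\text{ with }|u|\le1\}$$
*satisfies $\mathbb P(W\in\mathcal G)\ge1/2$.*

*Proof.* Let $d=2\cdot K!$ and $Q=\sum_{m=1}^Kh_m^{d/m}$. This polynomial has degree at most $d$, and every exponent $d/m$ is even. On $\mathbb R^n$ we therefore have $\Lambda^d\le Q\le K\Lambda^d\le(2\Lambda)^d$. The Carbery–Wright inequality with $\alpha=(2M)^d$ gives
$$\mathbb E\Lambda(W)\le2c_0M/\varepsilon.\tag{4}$$

Next we pass to complex arguments. Let $W'$ be an independent copy of $W$, and for $w\in\mathbb C\setminus\{0\}$ set
$$x(w)=\frac{w+w^{-1}}2\,W+\frac{w-w^{-1}}{2\mathrm i}\,W'.$$
Each $w^mh_m(x(w))$ is a polynomial in $w$. Hence $|w|\Lambda(x(w))=\max_m|w^mh_m(x(w))|^{1/m}$ extends to a subharmonic function on $\mathbb C$. Its mean over $|w|=\sqrt2-1$ is therefore at most its mean over $|w|=1$.

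By rotation invariance of $(W,W')$, the vector $x(w)$ has the law of $W$ when $|w|=1$, and the law of $\sqrt2W+\mathrm iW'$ when $|w|=\sqrt2-1$. The latter is the law of $W+\zeta$, where $\zeta$ is independent of $W$ and has independent $N(0,I_n)$ real and imaginary parts. Taking expectations,
$$\mathbb E\Lambda(W+\zeta)\le(1+\sqrt2)\,\mathbb E\Lambda(W).\tag{5}$$

The last step is the standard point-evaluation bound for Fock spaces. For fixed $x$ and $u$, translating $\zeta$ gives
$$\mathbb E\Lambda(x+\zeta)=e^{-|u|^2/2}\,\mathbb E\big[\Lambda(x+u+\zeta)\,e^{-\mathrm{Re}(u^*\zeta)}\big].$$
The integrand on the right equals $\max_m|h_m(x+u+\zeta)e^{-mu^*\zeta}|^{1/m}$, so it is subharmonic on every complex line through $\zeta=0$. The law of $\zeta$ is invariant under multiplication by unit complex numbers. Hence the expectation on the right is at least $\Lambda(x+u)$, and
$$\sup_{|u|\le1}\Lambda(x+u)\le\sqrt e\;\mathbb E\Lambda(x+\zeta).$$
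Since $\sqrt e(1+\sqrt2)<4$, (4) and (5) give $\mathbb E\sup_{|u|\le1}\Lambda(W+u)\le C/2$. Markov's inequality finishes the proof. ∎

Recall that $D(\xi)=n^{-1}\sum_j\exp(\mathrm i\xi Z_j+\xi^2/2)$. The next lemma is in the spirit of Lelong's results on the growth of an entire function in one of its variables (see Lelong & Gruman, 1986), but the proof is elementary.

**Lemma 2.** *Let $0<\theta\le1/14$ and $\xi\ge\exp(3C/\theta^2)$, and suppose that $N:=\lceil\xi^3\rceil\le K/2$. Then $\mathbb E|D(\xi)|^2\le e^{3\theta\xi^2}$.*

*Proof.* The assumptions imply $\xi\ge e^{588}$ and $\theta\xi\ge C$. We first bound $D(\xi)$ when $W=x+tu$, where $x\in\mathcal G$, $u$ is a real unit vector and $0\le t\le2\xi$. Put
$$z_j=\mu_j+v_j^\top x,\qquad a_j=v_j^\top u\in[-1,1],\qquad \tau=\xi t\le2\xi^2,$$
and write $\langle\cdot\rangle$ for the average over $j$. Then $D(\xi)=\langle e^{\mathrm i\xi z+\xi^2/2}e^{\mathrm i\tau a}\rangle$.

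*Step 1: moment bounds.* By (3), the coefficient of $w^r$ in $h_{m+r}(x+wu)$ is $\binom{m+r}r\langle\mathrm{He}_m(z)a^r\rangle$. Cauchy's estimate on $|w|=1$ gives
$$|\langle\mathrm{He}_m(z)\,a^r\rangle|\le C^{m+r}\qquad(m+r\le K).\tag{6}$$
For $m\le N$, the second identity in (3) and $r!\le m^r$ then give
$$\langle\mathrm{He}_m(z)^2\rangle\le\sum_r\binom mr^2m^rC^{2m-2r}\le(C+\sqrt m)^{2m}.$$
Hence
$$\langle|\mathrm{He}_m(z)|\rangle\le(C+\sqrt m)^m\qquad(m\le N).\tag{7}$$

We also need, for $y\ge C$, the bound
$$\Gamma(y):=\sum_{m\ge0}\frac{y^m(C+\sqrt m)^m}{m!}\le e^{2Cy}+\sqrt2\,e^{4ey^2}\le3e^{11y^2}.\tag{8}$$
It follows from $(C+\sqrt m)^m\le(2C)^m+(2\sqrt m)^m$, from $m^m\le e^mm!$, and from the Cauchy–Schwarz bound $\sum_mb^m/\sqrt{m!}\le\sqrt2e^{b^2}$.

*Step 2: truncation.* The $N$-th derivative of $y\mapsto e^{\mathrm iyz+y^2/2}$ is $\mathrm i^N\mathrm{He}_N(z-\mathrm iy)e^{\mathrm iyz+y^2/2}$. By (3) and (7), for $0\le y\le\xi$,
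$$\langle|\mathrm{He}_N(z-\mathrm iy)|\rangle\le(C+\sqrt N+\xi)^N\le(3\sqrt N)^N.$$
The average modulus of the Taylor remainder at $y=\xi$ is therefore at most
$$e^{\xi^2/2}\frac{(3\xi\sqrt N)^N}{N!}\le e^{\xi^2/2}\big(3e/\sqrt\xi\big)^N\le1.$$
With $b_m=\langle\mathrm{He}_m(z)e^{\mathrm i\tau a}\rangle$, it follows that
$$|D(\xi)|\le1+\sum_{m<N}\frac{\xi^m}{m!}|b_m|.$$
We split this sum at $m_0=\theta^2\xi^2$.

*Step 3: low degrees.* By (7) and (8),
$$\sum_{m\le m_0}\frac{\xi^m}{m!}|b_m|\le\theta^{-m_0}\,\Gamma(\theta\xi)\le3\exp\big\{\theta^2\xi^2(11+\log(1/\theta))\big\}\le3e^{\theta\xi^2},$$
where the last step uses $\theta\le1/14$.

*Step 4: high degrees.* Expand $e^{\mathrm i\tau a}$ to order $N-1$. The remainder has modulus at most $\tau^N/N!$. By (6) and (7),
$$|b_m|\le C^me^{C\tau}+(C+\sqrt m)^m\,\tau^N/N!\qquad(m<N).$$
The first term contributes at most
$$e^{2C\xi^2}\sum_{m>m_0}\frac{(C\xi)^m}{m!}\le e^{2C\xi^2}\,\xi^{-m_0}\,e^{C\xi^2}=\exp\{\xi^2(3C-\theta^2\log\xi)\}\le1.$$
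The second contributes at most $\Gamma(\xi)(2\xi^2)^N/N!\le3e^{11\xi^2}(2e/\xi)^N\le1$.

*Step 5: expectation.* We have shown that $|D(\xi)|\le3+3e^{\theta\xi^2}\le6e^{\theta\xi^2}$ whenever $\mathrm{dist}(W,\mathcal G)\le2\xi$. By Lemma 1 and isoperimetry, the complementary event has probability at most $e^{-2\xi^2}$. Since $|D(\xi)|^2\le e^{\xi^2}$ always,
$$\mathbb E|D(\xi)|^2\le36e^{2\theta\xi^2}+1\le e^{3\theta\xi^2}.\qquad∎$$

Now define
$$S_m(\xi)=\frac1{n^2}\sum_{j,l}\cos\big(\xi(\mu_j-\mu_l)\big)\,\Sigma_{jl}^m.$$
Entrywise powers of $\Sigma$ are positive semidefinite, so $0\le S_m(\xi)\le1$.

**Lemma 3.** *Under the conditions of Lemma 2, $S_2(\xi)\le81\theta^2$.*

*Proof.* Since $\mathrm{Var}(Z_j-Z_l)=2-2\Sigma_{jl}$,
$$\mathbb E|D(\xi)|^2=\frac1{n^2}\sum_{j,l}e^{\mathrm i\xi(\mu_j-\mu_l)}e^{\xi^2\Sigma_{jl}}=\sum_{m\ge0}\frac{\xi^{2m}}{m!}S_m(\xi).$$
Consider the even entire function
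$$\Psi(w)=\frac1{n^2}\sum_{j,l}\cos\big(\xi(\mu_j-\mu_l)\big)\cosh(w\Sigma_{jl})=\sum_{m\text{ even}}\frac{w^m}{m!}S_m(\xi).$$
The first expression shows that $|\Psi|\le1$ on the imaginary axis. The second, together with Lemma 2, shows that $|\Psi|\le e^{3\theta\xi^2}$ on $|w|\le\xi^2$.

In the right half of that disc, the harmonic measure of the semicircle is $\frac4\pi\mathrm{Re}\arctan(w/\xi^2)$. This is at most $\frac32|w|/\xi^2$ when $|w|\le\xi^2/2$. The maximum principle and evenness give $\log|\Psi(w)|\le\frac92\theta|w|$ for $|w|\le\xi^2/2$. Cauchy's estimate on $|w|=1/(3\theta)$ yields
$$S_2(\xi)=\Psi''(0)\le18e^{3/2}\theta^2\le81\theta^2.\qquad∎$$

**Proof of Theorem 1.** Let $\theta=(19C/\log K)^{1/2}$. We claim that $\rho^2\le196\theta^2$. This is trivial if $\theta>1/14$, so assume $\theta\le1/14$.

Put $\xi_0=\exp(3C/\theta^2)=K^{3/19}$ and $T=\xi_0^2$. Then $2\lceil T^3\rceil=2\lceil K^{18/19}\rceil\le K$. By Lemma 3 and evenness, $S_2(\xi)\le81\theta^2$ for $\xi_0\le|\xi|\le T$.

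Average $S_2$ against the triangular density $T^{-1}(1-|\xi|/T)_+$. The Fourier transform of this density is nonnegative and equals one at zero. So every pair $(j,l)$ contributes a nonnegative amount, and every null pair contributes exactly $\Sigma_{jl}^2/n^2$. Therefore
$$\rho^2\le\frac{2\xi_0}T+81\theta^2\le82\theta^2,$$
which proves the claim. Substituting $\theta$ and $C$ gives the theorem with $\kappa=60000\,c_0$. ∎

## Appendix B: Proofs of Proposition 1, Theorem 2 and Corollary 1

We use Gebelein's (1941) inequality: if $(X,Y)$ is bivariate normal with correlation $r$, then square-integrable functions of $X$ and of $Y$ have correlation at most $|r|$ in absolute value.

**Proof of Proposition 1.** Let
$$U(k,x)=\frac1n\sum_{i\le k,\ i\in\mathcal H_0}\big(I(p_i\le x)-x\big).$$
This has mean zero. By Gebelein's inequality and Cauchy–Schwarz, its variance is at most $n^{-2}\sum_{i,j\in\mathcal H_0}|\Sigma_{ij}|\le\rho$.

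Consider the $L^2$ grid points $(\lfloor an/L\rfloor,b/L)$ with $1\le a,b\le L$. Rounding $k$ down to the grid, or to zero, changes $U$ by at most $1/L$. Bracketing $x$ between grid values costs another $1/L$. So $\Delta>3/L$ forces $|U|>1/L$ at some grid point, and Chebyshev's inequality gives $\mathbb P(\Delta>3/L)\le L^4\rho$. Hence
$$\mathbb P\big(\mathcal C_{K,M}\cap\{\Delta>3/L\}\big)^3\le\mathbb P(\mathcal C_{K,M})\,(L^4\rho)^2,$$
and Theorem 1 applies. ∎

**Proof of Theorem 2.** We may assume $L>1/q$. Suppose $\Delta\le3/L$, and let $n_j$ be the number of nulls in an interval $I_j$. At most $s_jn_j+6n/L$ of these nulls have $p_i\le s_j$. Also $A_j(\lambda)\ge(1-\lambda)n_j-6n/L$. Summing over $j$, the number $V(s)$ of false rejections satisfies
$$V(s)\le\widehat V(s,\lambda)\quad\text{for all }s\text{ and }\lambda.\tag{9}$$
So $\mathrm{FDP}>q-1/L$ is possible only on $\mathcal C_{K,L}\cap\{\Delta>3/L\}$. Since $\log K\ge\kappa L^{12}$, Proposition 1 bounds the probability of this event by $1/L$. Hence $\mathrm{FDR}\le(q-1/L)+1/L=q$. ∎

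**Proof of Corollary 1.** Fix an integer $L$. On $\{\Delta\le3/L\}$, the argument for (9), applied to a single prefix, gives $V\le qR+12n/(L(1-\lambda))$ for each of the three procedures. Therefore
$$\mathrm{FDR}\le q+\frac{12}{L\eta(1-\lambda)}+\Big(\frac{\kappa M_nL^8}{\log K_n}\Big)^{1/3}.$$
Let $n\to\infty$ and then $L\to\infty$. ∎

## Appendix C: Proof of Theorem 3

Write $\bar\rho_n=n^{-2}\sum_{i,j}|(\Sigma_n)_{ij}|$.

*The check passes.* Given $\mu$, we have $|\mathbb Eh_m|\le B^m$. By (3), $\mathbb E\,\mathrm{He}_m(Z_i)^2\le(B+\sqrt m)^{2m}$. Gebelein's inequality then gives $\mathrm{Var}(h_m\mid\mu)\le\bar\rho_n(B+\sqrt m)^{2m}$. If $M\ge B+1$, then $M^m\ge B^m+1$, so by Chebyshev's inequality
$$1-\mathbb P(\mathcal C_{K,M})\le K(B+\sqrt K)^{2K}\,\bar\rho_n=n^{o(1)}\bar\rho_n\to0.$$
Since $L\to\infty$, this applies with $M=L$. Proposition 1, applied given $\mu$, then shows that (9) also holds with probability tending to one.

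*A good staircase is feasible.* We may assume $\epsilon<\mathrm{Pow}^*$. Choose a feasible curve $s$ with $\mathrm{TP}(s)/\int\pi>\mathrm{Pow}^*-\epsilon$. Feasibility means $(1-q)\mathrm{FP}(s)\le q\,\mathrm{TP}(s)$.

For $b\in(0,1)$ we have $\mathrm{FP}(bs)=b\,\mathrm{FP}(s)$, while $\mathrm{TP}(bs)>b\,\mathrm{TP}(s)$ by strict concavity of $F_1$. Replacing $s$ by $bs$ with $b$ near one makes the constraint strict. Both functionals are continuous in $L^1$, so we may also take $s$ to be a step function.

Since $(1-F_1(\lambda))/(1-\lambda)\to0$ as $\lambda\to1$, we can fix $\lambda<1$ such that
$$v:=\mathrm{FP}(s)+\frac{1-F_1(\lambda)}{1-\lambda}\int\pi s\qquad\text{and}\qquad r:=\mathrm{FP}(s)+\mathrm{TP}(s)$$
satisfy $v<qr$ and $r-v>(\mathrm{Pow}^*-\epsilon)\int\pi$.

Round the breakpoints, the thresholds and $\lambda$ to multiples of $1/n$. For the resulting staircase, $R/n\to r$ and $\widehat V/n\to v$ in probability. Indeed, the means converge as Riemann sums, the variances are $O(\bar\rho_n)$ by Gebelein's inequality, and $J/L\to0$. So this staircase is feasible in (2) with probability tending to one.

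By (9), the number of true discoveries of CS is at least the optimal value of (2), which is at least $n(r-v)-o_p(n)$. The number of non-nulls is $n\int\pi+o_p(n)$. The theorem follows. ∎

## Appendix D: Proof of Theorem 4

The function $c\mapsto\int\min\{f,c\}$ is concave and vanishes at zero. Hence $\beta$ is continuous and non-increasing, with values in $(0,1]$.

**Attaining the limit in (a).** We use the fixed-sequence principle of stopping at the first failed test (see Lynch et al., 2017), applied to entire prefixes. Let $\epsilon=k_n^{-1/4}$, and let $\widehat F_j$ be the empirical distribution function of $p_1,\dots,p_j$. Let $\hat k$ be the largest $k\ge k_n$ such that $\widehat F_j\ge F-\epsilon$ everywhere for all $k_n\le j\le k$, or zero if there is none. Reject $H_1,\dots,H_{\hat k}$.

Under $\mathcal P_k(F)$, the Dvoretzky–Kiefer–Wolfowitz inequality gives
$$P(\hat k<k)\le\sum_{j\ge k_n}2e^{-2j\epsilon^2}\to0.$$

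Now allow arbitrary dependence. Let $\omega_j$ be the fraction of nulls among the first $j$ hypotheses, and fix $y\in(\epsilon,1)$. If no $j\ge k_n$ has $\omega_j>y$, then $\mathrm{FDP}\le y$. Otherwise let $j$ be the first such index, so that $\mathrm{FDP}>y$ implies $\hat k\ge j$.

Put $\nu=\omega_j-\epsilon$, and let $u>0$ be the length of $\{f>c(\nu)\}$. Then $F(u)-c(\nu)u=1-\nu$. On $\{\hat k\ge j\}$, the number of nulls $i\le j$ with $p_i\le u$ is at least
$$j\big(F(u)-\epsilon-1+\omega_j\big)=j\,c(\nu)\,u.$$
Its expectation is at most $j\omega_ju$. Markov's inequality gives $(1-\epsilon/\omega_j)\,\mathbb P(\hat k\ge j)\le\beta(\nu)$, and hence
$$\mathbb P(\mathrm{FDP}>y)\le\beta(y-\epsilon)+\epsilon/y.$$
Integrating over $y$ yields $\mathrm{FDR}\le q_n:=q^*(F)+\epsilon\log(e/\epsilon)$. Reporting the rejections with probability $\min\{1,q/q_n\}$ gives a valid procedure that attains the stated limit.

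For the converse we need a criterion for PRDS. It generalizes the familiar two-state mixture, used for example by Zhang (2026).

**Lemma 4.** *Let $p_i$ be uniform, and independent of $p_{-i}$ given a finite-valued variable $Y$. Suppose that, for each $y\ne0$, the density of $p_i$ given $Y=y$ is non-increasing, and $p_{-i}$ is stochastically smaller given $Y=y$ than given $Y=0$. Then the PRDS condition holds at $i$.*

*Proof.* The posterior probabilities $w_y(x)=\mathbb P(Y=y\mid p_i=x)$ are non-increasing for $y\ne0$. The functions $\psi_y(x)=\mathbb E[\psi(x,p_{-i})\mid Y=y]$ are non-decreasing, and $\psi_y\le\psi_0$. For $x<x'$, the increment of $\sum_yw_y\psi_y$ equals
$$\sum_yw_y(x)\big(\psi_y(x')-\psi_y(x)\big)+\sum_{y\ne0}\big(w_y(x)-w_y(x')\big)\big(\psi_0(x')-\psi_y(x')\big)\ge0.\qquad∎$$

**Converse in (a).** Fix a small $\delta>0$. Define the bounded non-increasing density $g=\min\{f,c(1-\delta)\}/(1-\delta)$, and take an integer $m\ge g(0)/\delta^2$. Put $\ell_0=0$ and $\ell_j=\lfloor n\delta^{m-j}\rfloor$ for $1\le j\le m$. Block $j$ consists of the indices in $(\ell_{j-1},\ell_j]$. For large $n$ we have $\ell_1\ge k_n$ and $\ell_{j-1}\le2\delta\ell_j$.

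With $\sup\emptyset=0$, define
$$b_j=(1-\delta)\frac{m+1-j}m,\qquad \nu_j=\sup\Big\{\nu\in(0,1-\delta]:\beta(\nu)\ge\frac{m+1-j}m\Big\}.$$
The $\nu_j$ are non-decreasing, and
$$\frac1m\sum_{j=1}^m\nu_j\ge\int_0^{1-\delta}\beta-\frac1m\ge q^*(F)-2\delta.\tag{10}$$
Let $g_j=\min\{f,c(\nu_j)\}/\nu_j$, or $g_j\equiv1$ if $\nu_j=0$. Then $b_jg_j\le1-\delta$.

Draw independent Bernoulli variables $T_1,\dots,T_m$ with means
$$t_j=\frac{b_j-b_{j+1}}{1-b_{j+1}}\le\frac1{m\delta},$$
where $b_{m+1}=0$. Let $\hat\jmath$ be the largest $j$ with $T_j=1$, or zero if there is none. Then $\mathbb P(\hat\jmath\ge j)=b_j$.

Independently, make each hypothesis in block $j$ null with probability $\nu_j$. Given these variables, draw the p-values independently, with the following densities in block $j$.

| State of block $j$ | Nulls | Non-nulls |
|---|---|---|
| $T_j=1$ | $g$ | $(f-\nu_jg)/(1-\nu_j)$ |
| $T_j=0$ and $\hat\jmath>j$ | $g_j$ | $(f-\nu_jg_j)/(1-\nu_j)$ |
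| $\hat\jmath<j$ (off) | $g_j^0$ | $g_j^0$ |

Here
$$g_j^0=\frac{1-t_jg-(b_j-t_j)g_j}{1-b_j}.$$
This is a density because $t_jg\le\delta$ and $b_jg_j\le1-\delta$, and it makes every null marginally uniform. It is non-decreasing, while all densities in the first two rows are non-increasing.

Fix the null set and a null $i$ in block $j$. Apply Lemma 4 with $Y$ equal to the state of block $j$, with off playing the role of $0$. The variables $T_1,\dots,T_{j-1}$ are independent of $Y$. Hold them fixed and change $Y$ from off to another state. Each block then either keeps its state or leaves the off state, so the p-values decrease stochastically. The law is therefore PRDS for every null set, and a PRDS-valid procedure has $\mathrm{FDR}\le q$ after averaging over the null set.

Let $P_*$ denote the procedure's double infimum in (a). Given $\hat\jmath=j\ge1$, the law of $p$ belongs to $\mathcal P_{\ell_j}(F)$. Condition also on $p$ and on $T_1,\dots,T_m$. Each hypothesis beyond block $j$ is then null with probability at least $\nu_j$. Each hypothesis in block $j$ is null with probability at least $\nu_j(1-\varphi(p_i))$, where $\varphi=(f-c(1-\delta))_+/f$ has mean $\delta$ under $f$. Consequently
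$$\mathbb E[\mathrm{FDP}\mid\hat\jmath=j]\ge\nu_j\Big(\mathbb P(R\ge\eta\ell_j\mid\hat\jmath=j)-\frac{\ell_{j-1}+\delta\ell_j}{\eta\ell_j}\Big)\ge\nu_j\Big(P_*-\frac{3\delta}\eta\Big).\tag{11}$$
Each value $j\ge1$ has probability $(1-\delta)/m$. Combining (10) and (11),
$$P_*\le\frac q{(1-\delta)(q^*(F)-2\delta)}+\frac{3\delta}\eta.$$
Let $n\to\infty$ and then $\delta\to0$.

**Proof of (b).** Put $\nu=f(1)$ and take $\delta<1-\nu$. Keep $g$, $m$ and the blocks as above, and set $\mathcal T=\{\delta^{m-j}:1\le j\le m\}$. Make each hypothesis null independently with probability $\nu$. Independently, let $Y$ equal each of $1,\dots,m$ with probability $(1-\delta)/m$, and zero otherwise. Given these variables, draw the p-values independently as follows.

- If $Y=j\ge1$, nulls in block $j$ have density $g$ and all other nulls are uniform. Non-nulls have density $(f-\nu)/(1-\nu)$ before block $j$, density $(f-\nu g)/(1-\nu)$ in block $j$, and are uniform afterwards.
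- If $Y=0$, non-nulls are uniform. Nulls have the non-decreasing density $\delta^{-1}\{1-(1-\delta)(m-1+g)/m\}$.

The nulls are marginally uniform, and Lemma 4 gives PRDS for every null set. Given $Y=j\ge1$, the law of $p$ is exactly $P_\tau$ with $\tau=\delta^{m-j}$. Inequality (11) holds with $\nu_j=\nu$ and with $P_*$ equal to the minimum in (b). Hence
$$P_*\le\frac q{(1-\delta)f(1)}+\frac{3\delta}\eta,$$
and it remains to choose $\delta$ small. ∎
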